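# A Sharp Worst-Case Exponent for the Size of Learned Terminal Costs in Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Terminal costs for model predictive control (MPC) are learned in order to shorten the prediction horizon. We determine how large the approximator must be in the worst case. Consider input-constrained plants with $n$ states and quadratic stage cost, whose optimal cost is at most $\gamma\|x\|^2$ and whose trajectories separate at most by a factor $CL^k$ in $k$ steps. For a horizon $N\le\gamma\ln\gamma$, put $I_N=N/(e^{N/\gamma}-1)$. Approximate value iteration with $L^{nI_N}$ basis functions, up to factors polynomial in $\gamma$, $C$ and $1/\delta$, yields a terminal cost under which MPC steers the unit ball to the ball of radius $\delta$. Conversely, no family of terminal costs achieves a smaller leading exponent, however it is parametrized or trained, if size is measured by a Vapnik–Chervonenkis dimension. The converse holds for $n\ge3$, $N\ge3$ and large $\gamma$, once $C$ and $1/\delta$ exceed a suitable power of $\gamma$. In this regime, approximators of polynomial size save only $O(\gamma)$ of the roughly $\gamma\ln\gamma$ steps that suffice without a terminal cost. The converse uses one binary input. For convex input sets, $n\ge4$ and nonnegative, polynomially bounded terminal costs, it holds with $n-1$ in place of $n$.

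*Keywords:* model predictive control; approximate dynamic programming; learning-based control; lower bounds.

## 1. INTRODUCTION

A predictive controller divides the future into two parts. The first $N$ steps are optimized online, and the rest is summarized by a terminal cost prepared offline. The two extreme divisions are well understood. A control Lyapunov function as terminal cost gives stability for every horizon (Mayne et al., 2000). Without a terminal cost, a horizon of about $\gamma\ln\gamma$ suffices, where $\gamma$ bounds the ratio of optimal cost to stage cost (Grüne, 2009; Grüne et al., 2010).

Learning aims at the range in between. Building on Heydari (2016) and Köhler and Allgöwer (2021), Moreno-Mora et al. (2022) compute the terminal cost by approximate value iteration and derive a stabilizing horizon from its errors. They find this horizon conservative and leave its improvement open. Horizon bounds in terms of a relaxed Lyapunov inequality go back to Tuna et al. (2006), and Köhler et al. (2023) give tight ones. Granzotto et al. (2026) study when exact value iteration may be stopped. These results do not say how large an approximator is needed to reach the assumed accuracy. Nor do they say whether a terminal cost of a different kind could be much smaller.

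Sufficient network and sample sizes are known for approximating MPC policies (Li and You, 2026; Pan et al., 2026). The closest lower bound known to us is that of Zhao et al. (2026). They show that the degree of polynomial Lyapunov functions must in general grow exponentially in the ratio of Lipschitz constant to decay rate. That result concerns autonomous systems and a specific type of function. A stabilizing terminal cost need not be a Lyapunov function, and the horizon can compensate for its defects.

In this work we quantify that compensation. For input-constrained plants with quadratic stage cost, let $S(N)$ be the least size of an approximator that contains a practically stabilizing terminal cost for every plant with given $n,\gamma,C,L$. We show that

$$\ln S(N)\;\sim\; n\ln L\cdot\frac{N}{e^{N/\gamma}-1}\qquad(\gamma\to\infty). \tag{1}$$

This holds, for example, if $n\ge3$, $C=1/\delta=\gamma^{\ln\gamma}$ and $3\le N\le0.99\,\gamma\ln\gamma$. Theorems 3 and 8 give the nonasymptotic bounds.

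The upper bound is constructive and needs neither an initial controller nor convergence of the iteration. The lower bound exhibits a closed-loop equilibrium away from the origin, so it is independent of any method of stability analysis. It applies even if the terminal cost is chosen with full knowledge of the plant.

Section 2 states the problem. Section 3 proves both bounds and draws consequences. Section 4 evaluates the resulting design rule, and Section 5 concludes.

*Notation.* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ the supremum norm of a function, and $[s]_+=\max\{s,0\}$. A superscript $+$ marks the successor state. The last unit vector of $\mathbb R^n$ is $\mathbf e$.

## 2. PROBLEM SETUP AND PRELIMINARIES

A *plant* is a system

$$x(k+1)=f(x(k),u(k)),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb U,$$

with $f$ continuous, $f(0,0)=0$, and $\mathbb U\ni0$ a compact subset of some $\mathbb R^m$. There are no state constraints. The stage cost is $l(x,u)=\|x\|^2+\|u\|^2$, and $V(x)$ is the infimum of $\sum_{k\ge0}l(x(k),u(k))$ from $x(0)=x$. Fix $\gamma\ge2$, $C\ge1$, $L>1$ and $\delta\in(0,1]$.

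*Assumption 1.* $V(x)\le\gamma\|x\|^2$ for all $x$.

*Assumption 2.* Any two solutions with the same input sequence satisfy $\|x(k)-x'(k)\|\le CL^k\|x(0)-x'(0)\|$ for all $k\ge0$.

Let $\mathcal P$ be the class of plants satisfying both assumptions.

### 2.1 Value Iteration and Predictive Control

For continuous $W:\mathbb R^n\to\mathbb R$, define

$$(TW)(x)=\min_{u\in\mathbb U}\ l(x,u)+W(f(x,u)).$$

The operator $T$ is monotone and nonexpansive in $\|\cdot\|_\infty$. Value iteration from zero produces $V^i=T^i0\le V$. The predictive controller with horizon $N$ and terminal cost $W$ solves

$$\min_{u(\cdot)\in\mathbb U^N}\ \sum_{k=0}^{N-1}l(x(k),u(k))+W(x(N)) \tag{2}$$

at the current state and applies the first input of a minimizer.

*Definition 1.* A family $\mathcal W$ of continuous functions is *sufficient for $N$* if, for every plant in $\mathcal P$, there is $W\in\mathcal W$ such that all closed-loop solutions with $\|x(0)\|\le1$ satisfy $\limsup_k\|x(k)\|\le\delta$.

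### 2.2 Size of an Approximator

*Definition 2.* The *size* of $\mathcal W$ is the Vapnik–Chervonenkis dimension of the sets

$$\{(x,x',c)\in\mathbb R^n\times\mathbb R^n\times\mathbb R:\ W(x)-W(x')>c\},\qquad W\in\mathcal W.$$

The least size of a family that is sufficient for $N$ is denoted by $S(N)$.

The following facts are standard (Anthony and Bartlett, 1999). The size is at most $S$ for linear combinations of $S$ fixed basis functions and for families described by $S$ bits. It is $O(S^2)$ for a ReLU architecture with $S$ parameters. By Sauer's lemma, a family of size $S$ produces at most $(M+1)^S$ patterns of outcomes on any $M$ fixed tests of the form $W(x)-W(x')>c$.

Finally, let $\beta(s)=s/(e^s-1)$, with $\beta(0)=1$, and

$$I_N=\gamma\beta(N/\gamma)=\frac{N}{e^{N/\gamma}-1}.$$

The function $\beta$ decreases, while $e^s\beta(s)=s+\beta(s)$ increases.

## 3. MAIN RESULTS

### 3.1 A Terminal Cost from Few Iterations

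We combine all iterates instead of keeping only the last. Related devices are the nonstationary policies of Scherrer and Lesner (2012) and the converse Lyapunov construction of Geiselhart et al. (2014). For $K>0$, set

$$\rho=1-\tfrac1\gamma,\qquad \theta_0=0,\qquad \theta_i=\min\left\{1,\ \tfrac1\gamma+\left(\rho+\tfrac1K\right)\theta_{i-1}\right\}.$$

Until it reaches one, this sequence grows by at least $\min\{1/\gamma,1/K\}$ per step. Let $I\ge2$ be the first index with $\theta_I=1$, and define

$$W=\min_{1\le i\le I}V^i/\theta_i. \tag{3}$$

*Lemma 1.* Under Assumption 1, $0\le W\le V$ and $TW\le(1+1/K)W$.

**Proof.** Clearly $0\le W\le V^I\le V$. Fix $x$. Since $V^1(x)/\theta_1=\gamma\|x\|^2\ge V^I(x)$, the minimum in (3) is attained at some $i\ge2$. Let $u$ attain $TV^{i-1}(x)=V^i(x)$, and write $l=l(x,u)$. Then $l\ge W(x)/\gamma$ and $\theta_{i-1}<1$, so

$$TW(x)\le l+\frac{\theta_iW(x)-l}{\theta_{i-1}}\le\frac{\theta_i-(1-\theta_{i-1})/\gamma}{\theta_{i-1}}\,W(x)\le\left(1+\tfrac1K\right)W(x).\qquad\square$$

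The next step is the usual relaxed Lyapunov argument; compare Köhler et al. (2023).

*Lemma 2.* Let Assumption 1 hold and let $V_j=T^jW$, with $W$ from (3). Then, for $N\ge1$,

$$\|x\|^2\le V_N(x)\le V(x),\qquad V_N\le(1+\rho^{N-1}/K)\,V_{N-1}. \tag{4}$$

If $\alpha=1-\gamma\rho^N/K>0$, the closed loop under (2) is globally exponentially stable and its total cost is at most $V(x(0))/\alpha$.

**Proof.** The first two inequalities follow from $0\le W\le V$. They imply that an optimal step for $V_j$, $j\ge1$, satisfies

$$V_{j-1}(x^+)=V_j(x)-l(x,u)\le\rho V_j(x).$$

An optimal trajectory for $V_{N-1}(x)$ therefore ends at a point $x'$ with $W(x')\le\rho^{N-1}V_{N-1}(x)$. By Lemma 1, appending one step raises its cost by at most $W(x')/K$. This proves (4). In closed loop,

$$V_N(x^+)\le V_N(x)-l(x,u)+\rho^NV_N(x)/K\le V_N(x)-\alpha\,l(x,u),$$

which gives the remaining claims. $\square$

*Theorem 3.* (Upper bound) For $1\le N\le\gamma\ln\gamma$,

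$$S(N)\le\left(66\sqrt n\,\gamma^6\,C\,\delta^{-2}\,L^{\,I_N+\ln\gamma+2}\right)^n.$$

A sufficient family consists of the multilinear interpolants on a grid with at most this many nodes. The terminal cost takes values in $[0,2\gamma]$ and is computed by at most $I_N+\ln\gamma+2$ steps of approximate value iteration on the nodes. For $\|x(0)\|\le1$ it ensures

$$\|x(k)\|^2\le\gamma(1-\gamma^{-2})^k\|x(0)\|^2+\delta^2.$$

**Proof.** *Number of iterations.* Take $K=\gamma\rho^{N-1}$ and $s=\ln(\gamma/K)$, so that $(N-1)/\gamma\le s\le2\ln\gamma$. Since $K\le\gamma$, we have $I\le\gamma+1$. Also $\rho+1/K=1+z$ with $z=(e^s-1)/\gamma$. For $N\ge2$, solving the recursion gives $I=\lceil s/\ln(1+z)\rceil$. From $1/\ln(1+z)\le1/z+1/2$ we obtain

$$I\le\gamma\beta(s)+s/2+1\le I_N+\ln\gamma+2.$$

The same bound holds for $N=1$, where $s=0$.

*Approximation.* Let $B=2\gamma$. Let $\Pi$ be multilinear interpolation on a grid of spacing $\Delta$ in $\Omega=[-\sqrt B,\sqrt B]^n$, extended to $\mathbb R^n$ by projecting the argument onto $\Omega$. It is nonexpansive in $\|\cdot\|_\infty$, as in Gordon (1995). Define

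$$\hat V^0=0,\qquad\hat V^{i+1}=\Pi\min\{T\hat V^i,B\},\qquad\hat W=\Pi\min_{1\le i\le I}\hat V^i/\theta_i.$$

The functions $U^i=\min\{V^i,B\}$ satisfy $U^{i+1}=\min\{TU^i,B\}$. For $i\ge1$ they equal $B$ outside the interior of $\Omega$.

Now $\sqrt{V^i}$ is the minimum, over input sequences, of the norm of the stacked states and inputs. By Assumption 2 it has Lipschitz constant at most $\sqrt I\,CL^I$ for $i\le I$. Hence $U^i$ has Lipschitz constant at most $4\gamma CL^I$, and

$$\|\Pi U^i-U^i\|_\infty\le\varepsilon_0:=4\sqrt n\,\gamma CL^I\Delta.$$

By induction, $\|\hat V^i-U^i\|_\infty\le i\varepsilon_0$. Put $\tilde W=\min_iU^i/\theta_i=\min\{W,B\}$. As $\theta_i\ge1/\gamma$,

$$\|\hat W-\tilde W\|_\infty\le\gamma(I+1)\varepsilon_0\le\varepsilon:=2\gamma^2\varepsilon_0.$$

The stated number of nodes allows $4\gamma^2\varepsilon\le\delta^2$.

*Closed loop.* Let $V_j=T^jW$ and suppose $V_N(x)\le\gamma+1$. Take a minimizer of (2) with terminal cost $\hat W$. Evaluated with $\tilde W$, it costs at most $V_N(x)+2\varepsilon<B$. So $\tilde W=W$ at its terminal state, and $l(x,u)+V_{N-1}(x^+)\le V_N(x)+2\varepsilon$. By (4),

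$$V_N(x^+)\le(1+1/\gamma)(\rho V_N(x)+2\varepsilon)\le(1-\gamma^{-2})V_N(x)+\gamma^{-2}\delta^2.$$

This preserves $V_N\le\gamma+1$, and iterating proves the claim. $\square$

### 3.2 A Family of Hard Plants

The plants contain exponentially many potential cycles. Each plant enforces only one transition of each cycle, which leaves it controllable. For any terminal cost, every cycle has a transition at which that cost decreases too little. Long paths, called probes, bring this transition to the end of the prediction, and the controller then prefers to wait forever.

The geometric cost profile of the probes comes from the worst-case analysis of Grüne (2009). Leaving a cycle uses the targeting idea of Shinbrot et al. (1990).

Fix $n\ge3$, $L>1$ and $\eta\in(0,1/10]$, and let $3\le N\le\gamma\ln\gamma$. From now on, $\gamma$ is sufficiently large in terms of $n,L,\eta$, and constants in $O(\cdot)$ depend only on these three numbers.

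**Parameters.** Redefine $K$ and set

$$g=\gamma-1,\quad\varrho=1-\tfrac1g,\quad K=g\varrho^{N-1}-1,\quad\mu=1+\tfrac{1+\eta}K-\tfrac1g,\quad\lambda=\mu+\tfrac\eta K.$$

Note that

$$\ln\frac g{K+1}\le\frac N{\gamma-2}\le\frac N\gamma+\eta. \tag{5}$$

Assume for now that $K\ge1/\eta$. Then $1<\mu<\lambda<2$. Let $\tau=\ln((1+2\eta)g/K)$ and $D=\lfloor\tau/\ln\lambda\rfloor$. We have $\lambda-1=(e^\tau-1)/g$, $\ln\lambda\ge\eta/K$ and $\tau\le\min\{\ln\gamma,\,N/\gamma+4\eta\}$. Consequently,

$$\sum_{i=0}^{D-1}\lambda^i\le g,\qquad D\le\frac{K\ln\gamma}\eta,\qquad D\ge g\beta(\tau)-1\ge(1-5\eta)I_N-1. \tag{6}$$

Fix a rational $\nu$, independent of $\gamma$ and $N$, with $L^{1-\eta}<2^\nu<L$. Put

$$\kappa=\tfrac12\min\{1,L-2^\nu\},\qquad d=\lfloor\nu(D-3)-\log_2(8L/\kappa)\rfloor,$$

and assume for now that $d\ge6$. Let $P$ be the least integer with $P\ge1+8K\ln\gamma/\eta$ and $\nu P\in d\mathbb Z$. By (6), $P=O(K\ln\gamma)$ and hence $\lambda^P=\gamma^{O(1)}$.

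**A weighted graph.** Each node $v$ has a weight $q_v$ and two successors $v_\sigma$, $\sigma\in\{0,1\}$.

- The *cycle nodes* $t=0,\dots,P-1$ have weight $q_t=\lambda^t$. Both successors are $t+1$ modulo $P$.
- There is a *probe* $j=(t,c)$ for each cycle node $t$ and each integer $c$ with $2g/K\le c\le\lceil3g\lambda^P/K\rceil$. It has nodes $(j,k)$, $0\le k\le N-2$, of weight $c\varrho^k$. Both successors of $(j,k)$ are $(j,k+1)$, or $t$ if $k=N-2$, with the following two exceptions.
- At the *start node* $(j,0)$, the choice $\sigma=0$ returns to $(j,0)$.
- If $(K+1)c<gq_t$, then $\sigma=1$ leads from $(j,N-2)$ to an extra *toll node* $(j,*)$. It has weight $(K+1)c-g$, and both its successors are the cycle node $0$.

All weights lie between $1$ and $\gamma^{O(1)}$. The number $M_0$ of probes satisfies $P\le M_0=\gamma^{O(1)}$.

*Lemma 4.* (a) Along the path from $v$ with $\sigma\equiv1$, the weights up to and including the first $D$ cycle nodes sum to at most $gq_v$.

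(b) There are $r\ge\gamma^{-O(1)}$ and points $\pi_v\in\mathbb R^{n-1}$ of norm at most $2/\gamma$, at mutual distances at least $\gamma r$, such that both maps $\pi_v\mapsto\pi_{v_\sigma}$ have Lipschitz constant $1+O(1/\gamma)$.

**Proof.** (a) For cycle nodes use (6). From a toll node the sum is at most $(K+1)c$. This is at most twice the weight of the node, because $(K+1)c\ge2g$. In either case, the part of the path after $(j,N-2)$ contributes at most $(K+1)c=gc\varrho^{N-1}$. The claim for $(j,k)$ follows from

$$\sum_{i=k}^{N-2}c\varrho^i+gc\varrho^{N-1}=gc\varrho^k.$$

(b) Number the probes $j=1,\dots,M_0$, and let $H=\gamma(M_0+N)$. In a plane, put the cycle nodes in order at the vertices of a regular polygon on the unit circle. On the horizontal axis, put

- $(j,*)$ at $jH$,
- $(j,k)$ at $(N-1-k)H^3+jH^2$ for $k\ge1$,
- $(j,0)$ at $H^4+jH^2$.

Assign level $N-1-k$ to $(j,k)$ for $k\ge1$, and level $0$ to cycle and toll nodes. A node of level $i$ lies within $H^3/\gamma$ of $iH^3$, and its successors have level $[i-1]_+$. This proves the Lipschitz bound for nodes of different levels. A start node and a node that is not a start node are $H^4(1+O(1/\gamma))$ apart, and the whole set has diameter of the same form, so the bound holds for such pairs too.

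The distance between two start nodes, two nodes of equal level at least $2$, or two cycle nodes is preserved. Two nodes of level $1$ are at least $H^2$ apart, while their successors are at most $M_0H+1$ apart. A toll node is at least $H-1$ from every other node of level $0$, while the successors are at most $2$ apart. This covers all pairs.

All distances are at least $1/H$. Divide all positions by $\gamma H^4$ and take $r=1/(\gamma^2H^5)$. $\square$

**Labels.** Let $\Lambda(s)=\operatorname{dist}(s,2\mathbb Z)$, applied coordinatewise to vectors. It satisfies $\Lambda(2^i\Lambda(s))=\Lambda(2^is)$ for integers $i\ge0$. Hence the tent map $s\mapsto\Lambda(2s)$ permutes the $2^{d-1}$ points of $[0,1]\cap\frac2{2^d-1}\mathbb Z$, and its $d$-th iterate fixes them.

Let $\Xi$ be the set of $\xi\in[0,1]^n$ with coordinates in this grid such that $\Lambda(2^i\xi_n)\ge1/(4d)$ for all $i\ge0$. At most $d(2^{d-3}/d+1)\le2^{d-2}$ values of $\xi_n$ are excluded. So $\Xi$ is a union of tent-map orbits, each of length at most $d$, and

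$$|\Xi|\ge2^{n(d-1)-1}. \tag{7}$$

Put $b=r/\gamma$. For cycle nodes, let

$$s_t=\lfloor\nu(t+1)\rfloor-\lfloor\nu t\rfloor,\qquad b_t=2^{\nu t-\lfloor\nu t\rfloor}\,b.$$

These sequences have period $P$, and $2^{s_t}b_{t+1}/b_t=2^\nu$. For all other nodes, let $s_v=0$ and $b_v=2b$.

We use auxiliary coordinates $z=(y,h)\in\mathbb R^{n-1}\times\mathbb R$ and call $h$ the height. Define $o_v=(\pi_v,0)$ and $z(v,\xi)=o_v+b_v\xi$ for $\xi\in\Xi$. The points $z(v,\xi)$ have height at least $h_1:=b/(4d)$.

A *selection* chooses, for each orbit in $\Xi$, exactly one pair $(t,\xi)$ with $t$ a cycle node and $\xi$ in that orbit. Given a selection, let $Z$ consist of the points $z(t,\xi)$ of the selected pairs, together with all points $z(v,\xi)$ for which $v$ is not a cycle node.

**Dynamics.** A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant (Kirszbraun, 1934). By Lemma 4(b), there are thus $(1+O(1/\gamma))$-Lipschitz maps $G_\sigma:\mathbb R^{n-1}\to\mathbb R^{n-1}$ with

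$$G_\sigma(y)=\pi_{v_\sigma}\quad\text{whenever }\|y-\pi_v\|\le2r.$$

After projecting onto a ball, we may assume $\|G_\sigma\|\le2/\gamma$. Set

$$\chi_v(y)=\min\{1,[2-\|y-\pi_v\|/r]_+\},\qquad\psi(h)=\max\{-1,\min\{h,0\}\},$$

$$\bar F_\sigma(z)=(G_\sigma(y),0)+\sum_v\chi_v(y)\,b_{v_\sigma}\,\Lambda\!\left(2^{s_v}(y-\pi_v,[h]_+)/b_v\right),$$

$$F_\sigma(z)=(1+\psi(h))\bar F_\sigma(z)+\psi(h)\,\mathbf e.$$

With $A(z)=\min\{1,\operatorname{dist}(z,Z)\}$, the dynamics are

$$z^+=F_\sigma(z)+\kappa A(z)\,a,\qquad\sigma\in\{0,1\},\quad a\in\mathbb R^n,\ \|a\|\le1. \tag{8}$$

The input $a$ has no effect on $Z$, and

$$F_\sigma(z(v,\xi))=z\big(v_\sigma,\Lambda(2^{s_v}\xi)\big). \tag{9}$$

A change of coordinates turns the weights into quadratic costs. Let $h_0=\kappa h_1/(2L)$ and $\varsigma=1/(10\gamma^2\max_v\sqrt{q_v})$. The state and input of the plant are

$$x=\Theta(z):=\varsigma(z+\mathbf e)+\min\{1,[h]_+/h_0\}\sum_v\chi_v(y)\sqrt{q_v}\;\mathbf e,\qquad u=\varsigma(\sigma,a).$$

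The map $\Theta$ does not depend on the selection. It satisfies $\|\Theta(z)\|\ge\varsigma\|z+\mathbf e\|$, with equality for $h\le0$. If $\|z-o_v\|\le r$, then

$$l(x,u)\le q_v+\gamma^{-2},\qquad\text{and}\qquad\|x\|^2\ge q_v\ \text{ if also }h\ge h_0. \tag{10}$$

*Lemma 5.* For every selection, this plant satisfies Assumption 1. It satisfies Assumption 2 with $C=\gamma^{O(1)}$.

**Proof.** *Assumption 2.* We bound the Jacobian of the Lipschitz map $F_\sigma$ almost everywhere. Since $\|\bar F_\sigma\|=O(1/\gamma)$, it equals

$$(1+\psi)\,\mathrm D\bar F_\sigma+\psi'\mathbf e\mathbf e^\top+O(1/\gamma).$$

Outside the cylinders $\|y-\pi_v\|\le2r$, the leading part is block diagonal with norm at most $1+O(1/\gamma)$. Inside a cylinder, $G_\sigma$ is constant and the derivative of $\chi_v$ contributes $O(b/r)=O(1/\gamma)$. What remains is diagonal with entries of modulus at most $2^\nu$, because $[h]_+$ and $\psi(h)$ vary on disjoint ranges.

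So (8) has Lipschitz constant at most $2^\nu+\kappa+O(1/\gamma)\le L$ in $z$. The map $\Theta$ is triangular and $\gamma^{O(1)}$-Lipschitz, and its last component increases in $h$ with slope at least $\varsigma$. It is therefore a bijection with $\gamma^{O(1)}$-Lipschitz inverse. This gives Assumption 2. Also, $F_0(-\mathbf e)=-\mathbf e$ gives $f(0,0)=0$.

*Assumption 1 at free states.* Call $z$ *free* if $\sigma=1$ and some $a$ give $h^+\le0$. From a height $h\in(-1,0]$, the input $a=-\mathbf e$ lowers the height by at least $\kappa\max\{h_1,|h|\}$. From a height $h\le-1$, the input $a=0$ leads to $z=-\mathbf e$, that is, to $x=0$. A free state thus reaches the origin in $O(\ln\gamma)$ steps. The states after the first have $h\le0$ and $\|z\|\le2$, so

$$V(x)\le\|x\|^2+O(\varsigma^2\ln\gamma). \tag{11}$$

This proves Assumption 1 at free states with $\|z+\mathbf e\|\ge\kappa/(2L)$. If $\|z+\mathbf e\|<\kappa/(2L)$, then $A(z)\ge1/2$. The origin is then reached in one step with $\sigma=0$ and $\|a\|\le2L\|z+\mathbf e\|/\kappa$, so $V(x)=O(\|x\|^2)$.

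*States that are not free.* The height of $F_1(z)$ is at most $\min\{2b,L[h]_+\}$. If $h\le h_0$, then $\kappa A(z)\ge\kappa h_1/2=Lh_0$, and $z$ is free. So a state that is not free has $h>h_0$ and $\kappa A(z)<2b$. It lies within $O(b)\le r$ of some $o_v$. For $\sigma=1$ and any $a$, its successor lies within $O(b)\le r$ of $o_{v_1}$. Under $\sigma\equiv1$, a solution therefore follows the graph up to and including its first free state.

We claim that from a cycle node $t$ a free state can be reached within $D-1$ steps. Apply the following inputs, stopping early if a free state occurs.

1. If $A(z)<2^{-d}b/L$, then $z$ is that close to a selected point $z(t,\xi)$. Apply $a=0$. By (9), the successor is within $2^{-d}b$ of a point $z(t+1,\xi')$ with $\xi'$ in the same orbit. That point is not selected, so its distance from $Z$ is at least $2^{1-d}b$. Thus $A(z)\ge2^{-d}b/L$ holds after at most one step.
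2. Apply $a\in[0,1]\,\mathbf e$. The next height $h$, at a node $t'$, can be chosen anywhere in a subinterval of $[0,\infty)$ of length $\kappa2^{-d}b/L$.
3. Apply $a=0$ for $D-3$ steps. The height becomes a positive multiple of $\Lambda(2^sh/b_{t'})$, with an integer $s\ge\nu(D-3)-1$. The zeros of this function have spacing at most $8b\,2^{-\nu(D-3)}\le\kappa2^{-d}b/L$. Choose one of them in step 2. The final state has height zero and is free.

This proves the claim. Start at a state near $o_v$ that is not free, and use $\sigma\equiv1$, with $a=0$ until the cycle is reached. Lemma 4(a), (10) and (11) give

$$V(x)\le gq_v+(N+D)\gamma^{-2}+O(\varsigma^2\ln\gamma)\le gq_v+1\le\gamma\|x\|^2.\qquad\square$$

### 3.3 The Lower Bound

For any terminal cost $W$, write $W(t,\xi)=W(\Theta(z(t,\xi)))$. Call the pair $(t,\xi)$ *bad* for $W$ if some probe $(t,c)$ satisfies both of the following:

(i) $W(t+1,\Lambda(2^{s_t}\xi))-W(t,\xi)>c+1-q_t$;

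(ii) the probe has no toll node, or $W(0,\xi)-W(t,\xi)>g+1-Kc$.

These conditions do not involve the selection.

*Lemma 6.* If a selected pair is bad for $W$, there is a state $x_0$ with $\|x_0\|\ge1$ at which the first input of every minimizer of (2) gives $x^+=x_0$.

**Proof.** Let $j=(t,c)$ be the probe in (i) and (ii). Put $x_0=\Theta(z((j,0),\xi))$ and $\Sigma=\sum_{k=0}^{N-2}c\varrho^k$.

By (9), a prediction starting with $\sigma=1$ stays in $Z$ up to time $N-1$. At that time it is at $z(t,\xi)$ or at the toll node. By (10), it costs at least

$$\Sigma+q_t+W(t+1,\Lambda(2^{s_t}\xi))\qquad\text{or}\qquad\Sigma+(K+1)c-g+W(0,\xi),$$

respectively. Compare the prediction that waits for one step and then traverses the probe, reaching $z(t,\xi)$ at time $N$. Since $N\gamma^{-2}\le1$, it costs at most $c+\Sigma+1+W(t,\xi)$. By (i) and (ii) this is strictly less. Every minimizer therefore starts with $\sigma=0$, which leaves $x_0$ fixed. $\square$

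*Lemma 7.* For every real-valued $W$ and every orbit in $\Xi$, there is a bad pair $(t,\xi)$ with $\xi$ in that orbit.

**Proof.** Suppose not. Let $\xi^0$ minimize $W(0,\cdot)$ over the orbit, and define

$$\xi^{t+1}=\Lambda(2^{s_t}\xi^t),\qquad w_t=W(t,\xi^t)-W(0,\xi^0),$$

with nodes taken modulo $P$. Since $\sum_{t<P}s_t=\nu P\in d\mathbb Z$, we have $\xi^P=\xi^0$. Hence $w_0=w_P=0$.

For $0\le t<P$, let $m_t=\min\{gq_t,[w_t]_+\}$ and consider the probe $(t,c)$ with $c=\lceil(m_t+2g)/K\rceil$. If $m_t=gq_t$, it has no toll node. Otherwise $Kc\ge w_t+2g$, and

$$W(0,\xi^t)-W(t,\xi^t)\ge-w_t>g+1-Kc.$$

In both cases (ii) holds for $(t,\xi^t)$, so (i) fails. This gives

$$w_{t+1}\le w_t-q_t+m_t/K+2\gamma.$$

Since $K\le g$,

$$\frac{m_t}K\le\left(\frac1K-\frac{1-\eta}g\right)[w_t]_++(1-\eta)q_t\le(\mu-1)[w_t]_++(1-\eta)q_t.$$

Therefore

$$w_{t+1}\le\mu[w_t]_+-\eta\lambda^t+2\gamma.$$

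Dropping the negative term in all but the last step gives

$$w_P\le2\gamma P\mu^{P-1}-\eta\lambda^{P-1}.$$

But $(\mu/\lambda)^{P-1}\le e^{-\eta(P-1)/(2K)}\le\gamma^{-4}$ and $P=O(\gamma\ln\gamma)$. So $w_P<0$, a contradiction. $\square$

It remains to count sign patterns, as in lower bounds for function approximation (e.g., Yarotsky, 2017).

*Theorem 8.* (Lower bound) For $n\ge3$, $L>1$ and $\epsilon\in(0,1)$, there are $p$ and $\gamma_0$ with the following property. If $\gamma\ge\gamma_0$, $C\ge\gamma^p$, $\delta\le\gamma^{-p}$ and $3\le N\le\gamma\ln\gamma$, then

$$S(N)\ge\left\lfloor\gamma^{-p}\,L^{(1-\epsilon)\,nI_N}\right\rfloor.$$

More precisely, for every family of smaller size there is one plant in $\mathcal P$ on which every member of the family produces a closed-loop equilibrium $x_0$ with $\delta<\|x_0\|\le1$. This plant maps all states into the unit ball.

**Proof.** Take $\eta=\epsilon/10$. If $K<1/\eta$, then (5) gives $I_N\le(\gamma+N)e^{-N/\gamma}=O(\ln\gamma)$. If $K\ge1/\eta$ but $d<6$, then (6) gives $I_N=O(1)$. In both cases the bound is zero for large $p$. We may therefore use the plants of Section 3.2.

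Let $\mathcal W$ have size $S$. The set of bad pairs of $W$ is determined by $M\le2M_0|\Xi|$ fixed tests. Since $D\le g$, we have $\ln(M+1)=O(\gamma)$. By Sauer's lemma, at most $(M+1)^S$ different sets of bad pairs occur in $\mathcal W$.

Choose the selection uniformly at random, independently across orbits. There are at least $|\Xi|/d$ orbits, each offering at most $Pd$ pairs. By Lemma 7, the selection misses a given set of bad pairs with probability at most $\exp(-|\Xi|/(Pd^2))$. Hence, if

$$S<\frac{|\Xi|}{Pd^2\ln(M+1)}, \tag{12}$$

some selection contains a bad pair for every $W\in\mathcal W$. Lemma 6 then gives the equilibria. By (6) and (7), the right side of (12) is at least

$$\gamma^{-O(1)}2^{n\nu D}\ge\gamma^{-O(1)}L^{(1-6\eta)nI_N}.$$

Finally, all successor states, including $x_0$, have norm at most $R=1+\max_v\sqrt{q_v}=\gamma^{O(1)}$. Divide states and inputs by $R$ and costs by $R^2$. This preserves both assumptions and the minimizers. It acts on families by a bijection that preserves size and does not depend on the selection. Afterwards $1/R\le\|x_0\|\le1$, and for large $p$ the plant lies in $\mathcal P$ by Lemma 5. $\square$

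### 3.4 Consequences

*Corollary 9.* Fix $n\ge3$ and $L>1$.

(a) Let $\gamma\to\infty$ with $C=1/\delta=\gamma^{\ln\gamma}$, $3\le N\le\gamma\ln\gamma$ and $I_N/\ln^2\gamma\to\infty$. Then (1) holds.

(b) There is $p$ such that for every $p'>0$ there is $c_0$ with the following property. For large $\gamma$ and $C,1/\delta\ge\gamma^p$, no family of size at most $\gamma^{p'}$ is sufficient for any $N$ with $3\le N\le\gamma\ln\gamma-c_0\gamma$.

(c) Fix $\bar c\in[0,1)$, and let $\epsilon,p,\gamma,C$ be as in Theorem 8. Suppose that, for every plant in $\mathcal P$, a family contains some $W\ge0$ with

$$TW(x)\le W(x)+\bar c\,l(x,0)\qquad\text{for all }\|x\|\le1. \tag{13}$$

Then its size is at least $\lfloor\gamma^{-p}L^{(1-\epsilon)n(\gamma-3)}\rfloor$.

**Proof.** Part (a) follows from Theorems 3 and 8, since $\epsilon$ is arbitrary.

In (b), monotonicity of $\beta$ gives $I_N\ge e^{c_0}(\ln\gamma-c_0)$. Apply Theorem 8 with $\epsilon=1/2$ and take $c_0$ large.

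In (c), the function $W'=W/(1-\bar c)$ satisfies $TW'\le W'$ on the unit ball, because $l(x,0)\le l(x,u)$. For a plant mapping into that ball, it follows that $T^3W'\le T^2W'$. The closed loop with $N=3$ then has summable stage cost and no nonzero equilibrium. Scaling preserves size, so Theorem 8 applies with $I_3\ge\gamma-3$. $\square$

The error and stopping conditions of Moreno-Mora et al. (2022), imposed on the unit ball, imply (13) with $\bar c=c_e+c_\delta$. They thus require the exponent $n\gamma\ln L$ whatever horizon is used afterwards. The terminal cost (3) lowers this exponent by the factor $\beta(N/\gamma)$.

The binary input can be removed at the price of one state.

*Corollary 10.* Let $n\ge4$ and $p'>0$. Restrict $\mathcal P$ to convex sets $\mathbb U$ with the origin in their interior, and restrict terminal costs to values in $[0,\gamma^{p'}]$. Then the bound on $S(N)$ in Theorem 8 holds with $n-1$ in place of $n$, where $p$ and $\gamma_0$ also depend on $p'$.

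**Proof.** Use the construction in dimension $n-1$, before the final scaling. Allow $\sigma\in[-1,1]$. Use $F_0$ for $\sigma\le1/3$, use $F_1$ for $\sigma\ge2/3$, and interpolate linearly in between. Add a state

$$\zeta^+=B'\operatorname{dist}(\sigma,\{0,1\})\sum_j\left(\chi_{(j,0)}(y)+\chi_{(j,N-2)}(y)\right),$$

where $B'$ is polynomial in $\gamma$. Assumption 1 persists by using $\sigma\in\{0,1\}$. Assumption 2 persists with polynomial $C$, since $\zeta$ does not feed back. Define bad pairs by the values of $W$ at $\zeta=0$.

In Lemma 6, the current value of $\zeta$ adds the same cost to all predictions. Apart from this, the waiting prediction has polynomial cost. Choose $B'^2/9$ larger than that cost. A prediction that leaves the start node at time $0$ can then be optimal only if it avoids $\sigma\in(1/3,2/3)$ at times $0$ and $N-2$. Such a prediction follows one of the two paths considered in Lemma 6 and has $\zeta(N)=0$. It is again more expensive than waiting.

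Hence the first $n-1$ states remain constant in closed loop. Lemma 7, the counting and the scaling are unchanged. $\square$

*Remark 11.* The condition $C\ge\gamma^p$ in Theorem 8 arises only from making the stage cost quadratic. In the coordinates $z$, the hard plants are $L$-Lipschitz and the state cost is $\|\Theta(z)\|^2$.

## 4. NUMERICAL STUDY

We evaluate the iteration counts for $\gamma=100$. No simulation is involved. Using the last iterate $V^I$ as terminal cost is the same as using horizon $N+I$ without a terminal cost. The stability condition $\gamma\rho^{N+I-1}<1$ of Grüne et al. (2010) then asks for $N+I\ge460$. For (3) we take $K=\gamma\rho^{N-1}$, which gives exponential stability by Lemma 2.

| Horizon $N$ | 1 | 100 | 200 | 300 | 400 |
|---|---|---|---|---|---|
| Iterations, last iterate | 459 | 360 | 260 | 160 | 60 |
| Iterations, terminal cost (3) | 100 | 59 | 33 | 18 | 10 |
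| $I_N$ | 99.5 | 58.2 | 31.3 | 15.7 | 7.5 |

Ten iterations replace ten prediction steps if only the last iterate is kept, and sixty if the iterates are combined by (3).

## 5. CONCLUSION

For input-constrained, cost-controllable plants with quadratic stage cost, we determined the leading exponent of the worst-case size of a practically stabilizing terminal cost. In the regime of Corollary 9(a), it is $n\ln L\cdot N/(e^{N/\gamma}-1)$. A weighted minimum of approximate value iterates attains it, and no other architecture or training method improves it.

The lower bound concerns the standard controller (2), with a fixed horizon and only the first input applied. Its plants are nonsmooth and specially constructed, so it does not predict the behavior on a given application. It shows that guarantees for short horizons with small approximators must use structure beyond Assumptions 1 and 2, or must change the controller. The exact exponent remains open for $n\le2$, for $C=1$ with quadratic cost, for convex input sets, and under bounds on higher derivatives.
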